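\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath}
\usepackage{microtype}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\Algo}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\BayReg}{\mathrm{BayReg}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Dm}{\Delta^{\mathrm{model}}}
\newcommand{\Dc}{\Delta^{\mathrm{conc}}}

\title{Regret Bounds for Markovian Bandits:\\
Is the Last Step of Each Episode Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Regret Bounds for Markovian Bandits}
\institute{}

\begin{document}
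\maketitle

\begin{abstract}
We give a short proof of the regret bounds of Gast, Gaujal and Khun for
MB-PSRL, MB-UCRL2 and MB-UCBVI. These algorithms learn a discounted Markovian
bandit with $n$ arms of $S$ states, and their regret over $K$ episodes of
geometric length is $\tilde{O}(S\sqrt{nK})$. The random lengths are the main
obstacle in the original analysis. We use them as a tool: in expectation, a sum
over a geometric episode is a fixed multiple of its last term. Applying this
fact twice replaces the finite-horizon value functions, the martingale terms
and all estimates on the longest episode.

The algorithms and their bonuses are unchanged. The resulting bounds have
explicit constants and fewer logarithmic factors. We also complete a step in
the original proof of optimism for MB-UCBVI, by using Whittle's formula to avoid
a union bound over exponentially many states.
\end{abstract}

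\section{Introduction}

A Markovian bandit with $n$ arms of $S$ states is a Markov decision process
(MDP) with $S^n$ states. When its parameters are known, this size is harmless,
because an optimal policy can be computed arm by arm \cite{gittins}. Gast,
Gaujal and Khun \cite{ggk} showed that it is also harmless for learning. They
adapted PSRL \cite{psrl}, UCRL2 \cite{ucrl2} and UCBVI \cite{ucbvi} to
Markovian bandits, and their main theorem bounds the regret of all three
adaptations by $\tilde{O}(S\sqrt{nK})$ after $K$ episodes of geometric length.

Their proof has nine lemmas. It conditions on the length of each episode, runs a
finite-horizon analysis, and then pays for the longest episode through a tail
bound and through moments of order $3/2$ and $2$.

In this paper, we prove the same theorem by looking at one step per episode,
the last one. The state at this step follows the discounted occupation measure,
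so the error made in evaluating a policy is governed by one confidence width.
This width is computed from an outdated count, namely the count at the start of
the episode. With a single term per episode, however, the cost of updating the
count telescopes to at most $Sn$. Once the count is up to date, we turn the last
step back into a sum over the episode and apply the Cauchy--Schwarz inequality.
The part of the proof shared by the three algorithms consists of three short
lemmas, after which MB-PSRL and MB-UCRL2 take a few lines each.

MB-UCBVI needs one more ingredient. In \cite[Lemma~1]{ggk}, the event that
yields its optimism imposes one inequality for every global state and every
arm. Its probability is bounded by referring to an earlier union bound over the
$Sn$ states of the arms. Carried out as indicated, this union bound would have
$nS^n$ terms, which the bonus does not pay for. We close the gap with Whittle's
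formula \cite{whittle}, which shows that all these inequalities are averages of
at most $(Sn)^2$ others. We include a proof of the formula, so that we rely only
on Hoeffding's inequality and on basic discounted dynamic programming.

\paragraph{Related Work}
Apart from \cite{ggk}, the closest analysis is that of Xu, Dong and Van Roy
\cite{xu}, who study PSRL with geometric resampling times in a general MDP.
They already work with discounted values directly. They sum confidence widths
over whole episodes, and treat separately the episodes that exceed a length
threshold. Mandal et al.\ \cite{mandal} allow general length distributions, for
a version of UCBVI that plans up to a truncated horizon. For a fixed horizon,
Goo and Hong \cite{goo} obtain the minimax rate for PSRL by a variance argument.
We do not try to improve the polynomial factors of \cite{ggk}.

Most of our ingredients are classical. The regret decomposition and the
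treatment of posterior sampling come from \cite{psrl,russo}, and the confidence
sets from \cite{ucrl2,weissman}. Proving optimism by testing the empirical model
against the true optimal value is the method of \cite{strehl,ucbvi}. Our
comparison of two models is a form of the simulation lemma \cite{kearns}, and
sampling the discounted occupation measure at a geometric time is standard in
policy optimization, see \emph{e.g.}\ \cite{kakade}. Our proof of Whittle's
formula is his own verification argument, written with the random variables that
Scully and Terenin call surrogate values \cite[Appendix~A]{scully}. To our
knowledge, the new points are the counting argument of Lemma~\ref{lem:count} and
the use of Whittle's formula to justify the bonus of MB-UCBVI.

\section{Markovian Bandit Problem}

This section fixes the model and collects the facts about planning that we need.

\subsection{Definitions and Notation}

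The arms $a\in[n]$ have disjoint state spaces $\calS^a$ of size $S$. We call the
$Sn$ elements of $\calS=\bigcup_a\calS^a$ \emph{local states}, and the elements
$\bx=(x_1,\dots,x_n)$ of $\calX=\prod_a\calS^a$ \emph{global states}. Activating
arm $a$ in $\bx$ \emph{plays} the local state $x_a$. This draws a fresh pair
$(R,y)\in[0,1]\times\calS^a$ from a law that depends only on $x_a$. The reward
$R$ has mean $r(x_a)$, and $y$ has law $Q(x_a,\cdot)$. The global state then
becomes $\bx^{a\to y}$, which is $\bx$ with its $a$th coordinate replaced by
$y$. We denote this model by $M$.

Let $\beta\in[0,1)$ be the discount factor and let
\[
  h=\frac1{1-\beta}.
\]
A policy $\pi:\calX\to[n]$ induces a reward vector $\br^\pi$ and a transition
matrix $P^\pi$ on $\calX$. Its value is $V^\pi_M=(I-\beta P^\pi)^{-1}\br^\pi$.
We write $V^*_M=\max_\pi V^\pi_M$, and $V(\rho)=\sum_{\bx}\rho(\bx)V(\bx)$ for a
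distribution $\rho$. The Bellman operators are
\[
  T^a_MV(\bx)=r(x_a)+\beta\sum_{y}Q(x_a,y)V(\bx^{a\to y}),
  \qquad T_MV=\max_aT^a_MV .
\]
As in every finite discounted MDP, $T_M$ is a monotone contraction with fixed
point $V^*_M$, and a policy that attains the maximum in $T_MV^*_M$ is optimal
\cite[Chapter~6]{puterman}. In particular, $V\le T_MV$ implies $V\le V^*_M$.
These facts do not require the rewards to lie in $[0,1]$.

\subsection{Retirement Values}

Consider one arm alone, and allow the player to retire at any time with a lump
sum $m\in\mathbb{R}$. The value of this problem from a local state $x$ is
\begin{equation}
  \label{eq:retire}
  u_m(x)=\sup_{\tau}\E\Big[\sum_{t=0}^{\tau-1}\beta^tr(Y_t)+\beta^\tau m\Big],
\end{equation}
where $(Y_t)$ is the chain with kernel $Q$ started at $x$, and $\tau$ ranges
over its stopping times with values in $\{0,1,\dots,\infty\}$. The Bellman
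equation reads
\begin{equation}
  \label{eq:stop}
  u_m(x)=\max\Big\{m,\ r(x)+\beta\sum_yQ(x,y)u_m(y)\Big\},
\end{equation}
and it is optimal to retire on reaching $\{y:u_m(y)=m\}$. Whittle's formula
implies that, seen from one arm, all other arms together act as a random lump
sum.

\begin{lemma}[after Whittle \cite{whittle}]
  \label{lem:whittle}
  Let $n\ge2$. There is a set $\Gamma\subset[0,h]$ with at most $Sn$ elements,
  depending only on $M$, with the following property. For every $\bx\in\calX$
  and $a\in[n]$, some $\Gamma$-valued random variable $\zeta$ satisfies
  \[
    V^*_M(\bx^{a\to y})=\E[u_\zeta(y)]\qquad\text{for all }y\in\calS^a .
  \]
\end{lemma}
This lemma is used only for MB-UCBVI. It is proved in
Appendix~\ref{apx:whittle}.

\section{Online Learning and Episodic Regret}

The learner does not know $M$ and plays $K$ episodes. Before episode $k$, it
chooses a policy $\pi_k$ from the record $\calO_{k-1}$ of the earlier episodes.
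The episode starts at time $t_k=1+H_1+\dots+H_{k-1}$ in a state
$\bX_{t_k}\sim\rho$. It consists of $H_k$ plays under $\pi_k$, where
$\Pro(H_k=i)=(1-\beta)\beta^{i-1}$ for $i\ge1$, so that $\E[H_k]=h$. The initial
state and the length are drawn independently of each other, of $M$, of $\pi_k$
and of the past. Every play reveals its pair $(R,y)$. The regret of an algorithm
$\Algo$ is
\[
  \Reg(K,\Algo,M)=\sum_{k=1}^K
  \big(V^*_M(\bX_{t_k})-V^{\pi_k}_M(\bX_{t_k})\big).
\]
When $M$ is itself drawn from a prior $\phi$, the expectation of the regret is
denoted by $\BayReg(K,\Algo,\phi)$.

\section{Learning Algorithms for Markovian Bandits}

We now recall the algorithms of \cite{ggk}. Before episode $k$, each of them
builds a Markovian bandit $M_k$, with parameters $(r_k,Q_k)$, together with the
policy $\pi_k$.

\subsection{MB-PSRL}

The model $M_k$ is drawn from the posterior law of $M$ given $\calO_{k-1}$, and
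$\pi_k$ is an optimal policy of $M_k$ (its Gittins index policy).

\subsection{MB-UCRL2}

Let $N_k(x)$ be the number of plays of the local state $x$ in the first $k$
episodes. Let $\hat r_k(x)$ and $\hat Q_k(x,\cdot)$ be the empirical mean reward
and next-state law over these plays. If $N_k(x)=0$, they are an arbitrary point
of $[0,1]$ and an arbitrary law on the states of the arm. With
\[
  w_k(x)=\frac1{\sqrt{\max\{1,N_k(x)\}}},
\]
the confidence radii are
\[
  b^r_{k-1}=w_{k-1}\sqrt{\tfrac12\log(2SnKt_k)},\qquad
  b^Q_{k-1}=w_{k-1}\sqrt{2\log(SnK2^St_k)} .
\]
The set $\M_k$ consists of the models with rewards in $[0,1]$ whose parameters
$(r',Q')$ satisfy, for all $x\in\calS$,
\[
  |r'(x)-\hat r_{k-1}(x)|\le b^r_{k-1}(x),\qquad
  \|Q'(x,\cdot)-\hat Q_{k-1}(x,\cdot)\|_1\le b^Q_{k-1}(x).
\]
The pair $(\pi_k,M_k)$ maximizes $V^\pi_{M'}(\rho)$ over all policies $\pi$ and
all $M'\in\M_k$.

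\subsection{MB-UCBVI}

The model $M_k$ is given by $r_k=\hat r_{k-1}+h\,b^r_{k-1}$ and
$Q_k=\hat Q_{k-1}$, and $\pi_k$ is an optimal policy of $M_k$. The rewards $r_k$
are not clipped and may exceed $1$.

\section{Regret Analysis}

We first state our bounds, and then check that they contain those of \cite{ggk}.

\begin{theorem}
  \label{thm:main}
  Let $K\ge2$, $L=\log(2SnK^3h)$ and $F=Snh^2+\sqrt{SnKh^3}$.
  \begin{itemize}
    \item Every prior $\phi$ satisfies
    \[
      \BayReg(K,\text{MB-PSRL},\phi)\le 9\sqrt{S+L}\;F .
    \]
    \item Every model $M$ satisfies
    \begin{align*}
      \E[\Reg(K,\text{MB-UCRL2},M)]&\le 9\sqrt{S+L}\;F,\\
      \E[\Reg(K,\text{MB-UCBVI},M)]&\le 12\,h\sqrt{L(S+L)}\;F .
    \end{align*}
  \end{itemize}
\end{theorem}

The complete proof is in Appendix~\ref{apx:main}, and its idea is described at
the end of this section.

\begin{corollary}[Theorem~1 of \cite{ggk}]
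  Let $K\ge2$, $\Lambda=\log(SnKh\log K)$ and
  $f=Sn(h\log K)^2+\sqrt{SnK}(h\log K)^{3/2}$. For a universal constant $C$, the
  first two regrets in Theorem~\ref{thm:main} are at most
  $C(\sqrt S+\Lambda)f$, and the third is at most $Ch\sqrt S\,\Lambda f$.
\end{corollary}
\begin{proof}
  If $n=1$, the regret is zero and $\Lambda>0$. Otherwise $SnKh\ge4$ and
  $\log K\ge1/2$, which give $F\le4f$ and
  $1\le L\le3\log(SnKh)\le6\Lambda$. It remains to use
  $\sqrt{S+L}\le\sqrt S+L$ and $\sqrt{L(S+L)}\le\sqrt{2S}\,L$. \qed
\end{proof}

We make three remarks. First, the condition $K\ge2$ is implicit in \cite{ggk},
since $\Lambda$ is undefined for $K=1$. Second, the powers of $\log K$ in $f$
are the price of the longest episode, and they are absent from $F$. Finally, $F$
may be replaced by $2\sqrt{SnKh^3}$. Indeed, $F$ is at most this quantity when
$K\ge Snh$, and so is the trivial regret bound $Kh$ when $K\le Snh$.

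\subsubsection*{Sketch of proof}
Let $Z_k$ be the last local state played in episode $k$. By optimism or by
posterior sampling, it suffices to bound
$V^{\pi_k}_{M_k}(\rho)-V^{\pi_k}_M(\rho)$. This difference is $h$ times the
expected Bellman error at the last step, so it is controlled by $w_{k-1}(Z_k)$.
The heart of the proof is then
\begin{align*}
  \E\sum_{k=1}^Kw_{k-1}(Z_k)
  &\le Sn+\E\sum_{k=1}^Kw_k(Z_k)\\
  &= Sn+\frac1h\,\E\sum_{x\in\calS}\sum_{j=1}^{N_K(x)}\frac1{\sqrt j}
  \le Sn+2\sqrt{\frac{SnK}h}.
\end{align*}
The three steps are a telescoping sum, the exchange of the last step for the
whole episode, and the Cauchy--Schwarz inequality.

\section{Conclusion}

With geometric episode lengths, one step per episode is enough to recover, and
slightly sharpen, the regret bounds of MB-PSRL, MB-UCRL2 and MB-UCBVI. For the
first two algorithms, the only structure used is that each play draws from one
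of $Sn$ unknown laws, each with $S$ possible next states. The theory of Gittins
and Whittle enters the analysis only to show that a bonus on the rewards alone
makes MB-UCBVI optimistic.

\begin{thebibliography}{99}

\bibitem{ucbvi}
Azar, M.G., Osband, I., Munos, R.: Minimax regret bounds for reinforcement
learning. In: ICML (2017)

\bibitem{ggk}
Gast, N., Gaujal, B., Khun, K.: Learning algorithms for Markovian bandits: Is
posterior sampling more scalable than optimism? Transactions on Machine Learning
Research (2022). Our numbering and comments refer to the preprint
arXiv:2106.08771

\bibitem{gittins}
Gittins, J.C.: Bandit processes and dynamic allocation indices. J. R. Stat.
Soc. B \textbf{41} (1979)

\bibitem{goo}
Goo, T., Hong, K.: Minimax-optimality of posterior sampling for reinforcement
learning. arXiv:2609.33246 (2026)

\bibitem{hoeffding}
Hoeffding, W.: Probability inequalities for sums of bounded random variables.
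J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)

\bibitem{ucrl2}
Jaksch, T., Ortner, R., Auer, P.: Near-optimal regret bounds for reinforcement
learning. J. Mach. Learn. Res. \textbf{11}, 1563--1600 (2010)

\bibitem{kakade}
Kakade, S., Langford, J.: Approximately optimal approximate reinforcement
learning. In: ICML (2002)

\bibitem{kearns}
Kearns, M., Singh, S.: Near-optimal reinforcement learning in polynomial time.
Machine Learning \textbf{49}, 209--232 (2002)

\bibitem{mandal}
Mandal, D., Radanovi\'c, G., Gan, J., Singla, A., Majumdar, R.: Online
reinforcement learning with uncertain episode lengths. arXiv:2302.03608 (2023)

\bibitem{psrl}
Osband, I., Russo, D., Van Roy, B.: (More) efficient reinforcement learning via
posterior sampling. In: NIPS (2013)

\bibitem{puterman}
Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic
Programming. Wiley (1994)

\bibitem{russo}
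Russo, D., Van Roy, B.: Learning to optimize via posterior sampling. Math. Oper.
Res. \textbf{39}, 1221--1243 (2014)

\bibitem{scully}
Scully, Z., Terenin, A.: The Gittins index: A design principle for
decision-making under uncertainty. arXiv:2506.10872 (2025)

\bibitem{strehl}
Strehl, A.L., Littman, M.L.: An analysis of model-based interval estimation for
Markov decision processes. J. Comput. System Sci. \textbf{74}, 1309--1331 (2008)

\bibitem{weissman}
Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S., Weinberger, M.J.:
Inequalities for the $L_1$ deviation of the empirical distribution. Tech. rep.,
Hewlett-Packard Labs (2003)

\bibitem{whittle}
Whittle, P.: Multi-armed bandits and the Gittins index. J. R. Stat. Soc. B
\textbf{42}, 143--149 (1980)

\bibitem{xu}
Xu, W., Dong, S., Van Roy, B.: Posterior sampling for continuing environments.
arXiv:2211.15931 (2022)

\end{thebibliography}

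\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

\subsection{Overview of the Proof}

The regret is zero when $n=1$, so we assume $n\ge2$. Then $2SnK\ge8$ and
$L\ge3$. Set $\lambda=\sqrt{2(S+L)}$. For MB-PSRL, probabilities and
expectations include the draw of $M$.

Let $v_k=\min\{h,V^{\pi_k}_{M_k}(\rho)\}\in[0,h]$. Since $\bX_{t_k}\sim\rho$ is
independent of $(M,\pi_k)$, the expected regret equals
$\sum_k\E[\Dm_k+\Dc_k]$, where
\[
  \Dm_k=V^*_M(\rho)-v_k\le h,\qquad \Dc_k=v_k-V^{\pi_k}_M(\rho)\le h .
\]
Section~\ref{ssec:common} reduces the theorem to two conditions, and
Sections~\ref{ssec:psrl}--\ref{ssec:ucbvi} check them for each algorithm.

\subsection{Lemmas Common to the Three Algorithms}
\label{ssec:common}

\subsubsection{High Probability Events}

Hoeffding's inequality \cite{hoeffding} states that the average of $\ell$ i.i.d.\
variables in $[0,1]$ falls below its mean by more than $\varepsilon>0$ with
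probability at most $e^{-2\ell\varepsilon^2}$.

\begin{lemma}
  \label{lem:conc}
  Fix $M$ and $k\le K$.
  \begin{enumerate}
    \item[(a)] Let $x\in\calS^a$ and $c\ge8$, and let $g(R,y)=\alpha R+u(y)$ be
    a fixed function from $[0,1]\times\calS^a$ to $[0,1]$. With probability at
    least $1-1/c$,
    \[
      \alpha\,(r-\hat r_{k-1})(x)+\sum_y(Q-\hat Q_{k-1})(x,y)\,u(y)
      \le w_{k-1}(x)\sqrt{\tfrac12\log(ct_k)} .
    \]
    \item[(b)] The event $\calE_k=\{M\in\M_k,\ t_k\le K^2h\}$ has probability at
    least $1-3/K$, and $\Pro(M\notin\M_k)\le2/K$. On $\calE_k$,
    \begin{equation}
      \label{eq:radii}
      b^r_{k-1}\le\sqrt{L/2}\;w_{k-1}\le\tfrac12\lambda w_{k-1},
      \qquad b^Q_{k-1}\le\lambda w_{k-1}.
    \end{equation}
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) If $N_{k-1}(x)=0$, the left side is at most $1$ and the right side is at
  least $\sqrt{(\log8)/2}>1$. For the other counts, generate in advance an
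  i.i.d.\ sequence of pairs $(R,y)$ for $x$, whose $j$th term is revealed by the
  $j$th play of $x$. This sequence is independent of the episode lengths, so we
  may condition on $t_k$. A failure requires that, for some $1\le\ell<t_k$, the
  average of $g$ over the first $\ell$ pairs falls below its mean by more than
  $\sqrt{\log(ct_k)/(2\ell)}$. For each $\ell$, this has probability at most
  $1/(ct_k)$.

  (b) For every $x$, apply (a) with $c=2SnK$ to $g=R$ and $g=1-R$. The reward
  constraints of $\M_k$ thus fail for $M$ with probability at most $1/K$. Next,
  apply (a) with $c=SnK2^S$ to the indicators of the $2^S$ subsets $A$ of
  $\calS^a$. Since $\|p-q\|_1=2\max_A(p(A)-q(A))$ for probability vectors, the
  transition constraints also fail with probability at most $1/K$. Finally,
  $\E[t_k]\le Kh$ gives $\Pro(t_k>K^2h)\le1/K$, and substituting $t_k\le K^2h$
  in the radii gives \eqref{eq:radii}. \qed
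\end{proof}

\subsubsection{Counting the Last Steps}

Recall that $Z_k$ is the last local state played in episode~$k$.

\begin{lemma}
  \label{lem:count}
  For every learning algorithm,
  $\E\sum_{k=1}^Kw_{k-1}(Z_k)\le Sn+2\sqrt{SnK/h}$.
\end{lemma}
\begin{proof}
  For each $x$, the sequence $w_k(x)$ is nonincreasing and lies in $[0,1]$.
  Hence
  \begin{equation}
    \label{eq:telescope}
    \sum_{k=1}^K(w_{k-1}-w_k)(Z_k)
    \le\sum_{x\in\calS}\sum_{k=1}^K(w_{k-1}-w_k)(x)\le Sn .
  \end{equation}
  Charge $1/\sqrt j$ for the $j$th play of any local state, counted from the
  first episode. Imagine episode $k$ continued forever under $\pi_k$, and let
  $c_i$ be the charge of its $i$th step. Then $w_k(Z_k)=c_{H_k}$. The sequence
  $(c_i)$ is independent of $H_k$, and $h\,\Pro(H_k=i)=\Pro(H_k\ge i)$, so
  \[
    h\,\E[w_k(Z_k)]=\sum_{i\ge1}\Pro(H_k\ge i)\,\E[c_i]
    =\E\sum_{i=1}^{H_k}c_i .
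  \]
  Summing over $k$ gives the expected total charge of all plays. By the
  Cauchy--Schwarz and Jensen inequalities,
  \[
    h\,\E\sum_{k=1}^Kw_k(Z_k)
    =\E\sum_{x\in\calS}\sum_{j=1}^{N_K(x)}\frac1{\sqrt j}
    \le2\,\E\sum_{x\in\calS}\sqrt{N_K(x)}\le2\sqrt{SnKh},
  \]
  because $\E\sum_xN_K(x)=Kh$. Divide by $h$ and add \eqref{eq:telescope}. \qed
\end{proof}

\subsubsection{From the Last Steps to the Regret}

The next lemma gives the two conditions to be checked.

\begin{lemma}
  \label{lem:regret}
  Let $B\ge1$ be a constant. Assume that, for every $k\le K$:
  \begin{enumerate}
    \item[(i)] $\E[\Dm_k]\le Snh/K$;
    \item[(ii)] with probability at least $1-5/K$, all $x\in\calS$ satisfy
    $0\le r_k(x)\le B$ and
    \[
      r_k(x)-r(x)\le h\lambda w_{k-1}(x),\qquad
      \|Q_k(x,\cdot)-Q(x,\cdot)\|_1\le2\lambda w_{k-1}(x).
    \]
  \end{enumerate}
  Then the expected regret is at most $6B\lambda F$.
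\end{lemma}
\begin{proof}
  Let $\E_k$ be the expectation given $(M,\calO_{k-1},M_k,\pi_k)$. These
  variables determine the event in (ii). Write $(\br,P,V)$ and
  $(\br_k,P_k,V_k)$ for the reward vector, transition matrix and value of
  $\pi_k$ in $M$ and in $M_k$. Subtracting $V=\br+\beta PV$ from
  $V_k=\br_k+\beta P_kV_k$ gives
  \[
    V_k-V=(I-\beta P)^{-1}\delta,\qquad
    \text{where }\delta=\br_k-\br+\beta(P_k-P)V_k .
  \]
  Under $\E_k$, the global state from which the last play of episode $k$ is made
  has law
  $\sum_{i\ge1}(1-\beta)\beta^{i-1}\rho P^{i-1}=h^{-1}\rho(I-\beta P)^{-1}$. So
  $V_k(\rho)-V(\rho)$ is $h$ times the expectation of $\delta$ at this state.

  On the event in (ii), we have $0\le V_k\le Bh$. Only the active arm moves, so
  if $\pi_k$ plays $x$ in $\bx$, then
  \[
    \delta(\bx)\le r_k(x)-r(x)+Bh\,\|Q_k(x,\cdot)-Q(x,\cdot)\|_1
    \le3B\lambda h\,w_{k-1}(x).
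  \]
  Therefore $\Dc_k\le V_k(\rho)-V(\rho)\le3B\lambda h^2\,\E_k[w_{k-1}(Z_k)]$ on
  this event, while $\Dc_k\le h$ always. By (i) and Lemma~\ref{lem:count}, the
  expected regret is at most
  \[
    Snh+5h+3B\lambda\big(Snh^2+2\sqrt{SnKh^3}\big).
  \]
  This is at most $6B\lambda F$, because $\lambda\ge2$ gives
  $Snh+5h\le3B\lambda Snh^2$. \qed
\end{proof}

\subsection{Case of MB-PSRL}
\label{ssec:psrl}

Given $\calO_{k-1}$, the models $M_k$ and $M$ have the same law. Since
$v_k=V^*_{M_k}(\rho)$, we get $\E[\Dm_k]=0$, which gives (i). Since $\M_k$ is
determined by $\calO_{k-1}$, we also get
$\Pro(M_k\notin\M_k)=\Pro(M\notin\M_k)\le2/K$. The event
$\calE_k\cap\{M_k\in\M_k\}$ thus has probability at least $1-5/K$. On this event,
the parameters of $M_k$ and $M$ differ by at most twice the radii, so
\eqref{eq:radii} gives (ii) with $B=1$. Lemma~\ref{lem:regret} yields the bound
$6\lambda F\le9\sqrt{S+L}\,F$.

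\subsection{Case of MB-UCRL2}
\label{ssec:ucrl}

If $M\in\M_k$, then $v_k\ge V^*_M(\rho)$ by the choice of $(\pi_k,M_k)$. Hence
$\E[\Dm_k]\le2h/K$, which gives (i). On $\calE_k$, both $M$ and $M_k$ lie in
$\M_k$, so (ii) again holds with $B=1$ and we obtain the same bound.

\subsection{Case of MB-UCBVI}
\label{ssec:ucbvi}

On $\calE_k$, the estimates \eqref{eq:radii} give
\[
  0\le r_k\le1+h\sqrt{L/2}\le h\sqrt{2L},\qquad
  r_k-r\le(1+h)\,b^r_{k-1}\le h\lambda w_{k-1},
\]
and $\|Q_k(x,\cdot)-Q(x,\cdot)\|_1\le\lambda w_{k-1}(x)$. So (ii) holds with
$B=h\sqrt{2L}$.

For (i), take $\Gamma$ from Lemma~\ref{lem:whittle}. If $m\in\Gamma$, then
$0\le u_m\le h$ by \eqref{eq:retire}. As $1+\beta h=h$, the function
$g(R,y)=(R+\beta u_m(y))/h$ takes values in $[0,1]$. Apply
Lemma~\ref{lem:conc}(a) to it with $c=2SnK$, and multiply by $h$. Outside an
event of probability at most $(Sn)^2/c\le Sn/K$, all $x\in\calS$ and
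$m\in\Gamma$ satisfy
\[
  r(x)+\beta\sum_yQ(x,y)u_m(y)\le r_k(x)+\beta\sum_yQ_k(x,y)u_m(y).
\]
Suppose that these inequalities hold. Given $\bx$ and $a$, take $x=x_a$ and
average over $m$ with the law of the variable $\zeta$ of
Lemma~\ref{lem:whittle}. The result is
$T^a_MV^*_M(\bx)\le T^a_{M_k}V^*_M(\bx)$. Maximizing over $a$ gives
$V^*_M\le T_{M_k}V^*_M$, hence $V^*_M\le V^*_{M_k}$ and $\Dm_k\le0$. This proves
(i), and Lemma~\ref{lem:regret} yields the bound
$6B\lambda F=12h\sqrt{L(S+L)}\,F$. The proof of Theorem~\ref{thm:main} is
complete. \qed

\section{Proof of Lemma~\ref{lem:whittle}}
\label{apx:whittle}

By \eqref{eq:retire}, the function $m\mapsto u_m(x)$ is convex. It is constant
for $m\le0$, where never retiring is optimal, and it equals $m$ for $m\ge h$,
where retiring at once is optimal. Its right derivative is therefore the
distribution function of a random variable $\xi_x\in[0,h]$. We have
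\[
  u_m(x)=\E[\max\{m,\xi_x\}],
\]
since both sides are convex, have the same right derivative and agree at $m=h$.

Let $\gamma_x$ be the largest point of the support of $\xi_x$, so that
$u_m(x)=m$ if and only if $m\ge\gamma_x$. Set
$\Gamma=\{\gamma_x:x\in\calS\}$. When $m$ varies in an open interval that avoids
$\Gamma$, the retirement set $\{y:\gamma_y\le m\}$ does not change. The same
stopping time is then optimal throughout, so $u_m(x)$ is affine in $m$ and
$\xi_x$ has no mass in the interval. Thus $\xi_x\in\Gamma$ almost surely.

Take the $\xi_x$ independent and define $U(\bx)=\E[\max_a\xi_{x_a}]$. For given
$\bx$ and $a$, the $\Gamma$-valued variable $\zeta=\max_{b\ne a}\xi_{x_b}$
satisfies $U(\bx^{a\to y})=\E[u_\zeta(y)]$ for all $y\in\calS^a$. It remains to
show that $U=V^*_M$.

Averaging \eqref{eq:stop} at $x=x_a$ and $m=\zeta$ gives
$U(\bx)\ge T^a_MU(\bx)$ for every $a$. Moreover, the second term of
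\eqref{eq:stop} attains the maximum when $m<\gamma_x$, and by continuity when
$m=\gamma_x$. If $a$ maximizes $\gamma_{x_a}$, then $\zeta\le\gamma_{x_a}$, and
so $U(\bx)=T^a_MU(\bx)$. Hence $U=T_MU$, that is, $U=V^*_M$. \qed

\end{document}
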